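# Sharp cost bounds for stochastic Galerkin matrix-vector products with many random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of arithmetic operations needed to apply, exactly, the stochastic Galerkin finite element matrix of an elliptic PDE with a non-affine random coefficient. The $N$ parameters are independent with even densities, the solution and the coefficient are expanded to total degrees $p$ and $r\le 2p$, and $M_p=\binom{N+p}{p}$. Dexter, Webster and Zhang bounded this cost by counting nonzero triple products. We show that, when the coefficient is an arbitrary input, the cost is governed instead by rectangular matrix multiplication. Our upper and lower bounds have the same exponent whenever $p/N\to0$. In that regime, for even $r=p$, the cost per spatial unknown is $M_p^{\omega/2+o(1)}$, where $\omega\le 9/4$ is the matrix multiplication exponent. The sparse product and all cubature formulas of degree $3p$ require at least $M_p^{3/2-o(1)}$. For all $N$ and all $r\le p$ we also prove the bound $\mathcal O(M_{\lceil p/2\rceil}^{7/3})$, with a constant independent of $N$ and $p$. The earlier exponent was $3$, and no exponent below $\omega$ is possible. All counts refer to exact arithmetic.

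## 1. Introduction

The stochastic Galerkin finite element method (SGFEM) approximates the solution of a parameterized elliptic PDE by a polynomial in the parameters with finite element coefficients. With $J_h$ spatial unknowns and total degree $p$ in $N$ parameters, it produces one coupled system of order $J_hM_p$. This system is solved iteratively, so the price of the method depends on the price of one matrix-vector product.

For affine coefficients the stochastic Galerkin (SG) matrix is very sparse [8]. Dexter, Webster and Zhang [6] treated a general coefficient expanded to total degree $r$. Their main result [6, Theorem 4.1] counts the nonzero entries of the SG matrices. Writing $\mathcal M(p,r)$ for the total, they obtain a product in
$$
\mathcal O\big(J_h\,\mathcal M(p,r)\big)=\mathcal O\big(J_hM_pM_r\min\{2^r,M_{\lceil r/2\rceil}\}\big)
\tag{1}
$$
floating point operations (FLOPs). For $r=p$, the choice in their transcendental example, they deduce the bound $\mathcal O(J_hM_{\lceil p/2\rceil}^3)$ [6, Remark 4.5]. Their $\varepsilon$-complexity estimates rest on these counts.

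Other exact methods are available. Evaluation and interpolation on downward closed grids [10, 11, 12] cost about $M_{p+r}$ operations per spatial unknown, which is nearly optimal when $p\gg N$. Cubature needs at least $M_{p+\lfloor r/2\rfloor}$ nodes, and sparse grids attain this order for fixed degrees [9]. The symmetric tensor contractions of Solomonik and Demmel [17] save multiplications by a factor that depends only on the degrees. For fixed $p$ and $r$, none of these methods costs less than order $N^{p+\lfloor r/2\rfloor}$. Operator compression [3] and low-rank formats [7] can be cheaper, but they approximate the operator and exploit further structure in the coefficient.

We replace (1) by the following bounds, valid for all even product densities.

* If $p/N\to0$ and $r$ is even, the least possible cost of an exact product is
$$
J_h\,M_p^{\,\omega(1-\rho/2,\ \rho/2,\ \rho/2)+o(1)},\qquad \rho=r/p,
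$$
where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. We also determine the exponent for odd $r$.
* In the same regime, current bounds on these exponents [2, 15, 16] give a cost of at most $J_hM_p^{9/8+o(1)}$ for $r\le p$. For $r\ge 4p/3$ they give $J_hM_r^{1+o(1)}$, which is almost linear in the size of the input.
* For all $N$ and all $r\le p$, the cost is $\mathcal O(J_hM_{\lceil p/2\rceil}^{7/3})$, uniformly in $N$ and $p$.

The connection with matrix multiplication has precedents. Contractions of symmetric tensors are routinely written as matrix products, see [17], and this essentially covers Hermite polynomials of fixed degree. Splitting an index set into three parts in order to use fast multiplication goes back to Nešetřil and Poljak [14]; see also [4]. The difficulty for other densities, including the uniform one, is that the triple products do not factor in the way a matrix product requires. We split them into a part that factors and a remainder that is supported on few coordinates, and we bound the cost of the remainder uniformly in $N$ and $p$.

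The results have limits. We do not determine the optimal exponent when $p$ is proportional to $N$. For fixed $N$ and $p\to\infty$ we add nothing to the classical transforms. The constants inherited from fast matrix multiplication are large, and we make no claim about rounding errors.

The paper is arranged as follows. §2 gives the model problem, and §3 the SG system and the cost model. §4 contains the main theorem and the resulting $\varepsilon$-complexity. §5 compares the bounds with those of earlier methods.

## 2. Problem setting

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and $\Gamma=\prod_{i=1}^N\Gamma_i\subseteq\mathbb R^N$. For $\boldsymbol y\in\Gamma$ we consider
$$
-\nabla\cdot\big(a(x,\boldsymbol y)\nabla u(x,\boldsymbol y)\big)=f(x)\ \text{ in }D,\qquad u(x,\boldsymbol y)=0\ \text{ on }\partial D .
$$
Let $\phi_1,\dots,\phi_{J_h}\in H_0^1(D)$ be a finite element basis. We say that two basis functions *overlap* if their supports meet in a set of positive measure. The following assumptions hold throughout.

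**(H1)** The density of $\boldsymbol y$ is $\varrho=\prod_i\varrho_i$, where each $\varrho_i$ is an even probability density with finite moments of all orders.

**(H2)** Each basis function overlaps at most $c_0$ basis functions, itself included.

(H1) is the hypothesis of [6, Theorem 4.1], and (H2) is the usual sparsity of finite elements. Ellipticity and regularity matter only in §4.2.

We write $\langle\cdot\rangle$ for integration against $\varrho$. Let $\psi_{i,n}$ be the orthonormal polynomial of degree $n$ for $\varrho_i$, with leading coefficient $\lambda_{i,n}>0$. In particular $\psi_{i,0}=1$. Put
$$
\Psi_{\boldsymbol\nu}=\prod_i\psi_{i,\nu_i}(y_i),\qquad \Lambda_p=\{\boldsymbol\nu\in\mathbb N_0^N:|\boldsymbol\nu|\le p\},\qquad \mathcal P_p=\operatorname{span}\{\Psi_{\boldsymbol\nu}:\boldsymbol\nu\in\Lambda_p\}.
$$
For $p\ge1$, the dimension $M_p=\#\Lambda_p$ satisfies
$$
\Big(\frac{N+p}{p}\Big)^p\le M_p\le\Big(\frac{e(N+p)}{p}\Big)^p,\qquad M_{2p}\le M_p^2 .
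\tag{2}
$$
Unless stated otherwise, $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta$.

## 3. Stochastic Galerkin finite element method

### 3.1. The coupled system

Replace $a$ by its expansion $a^r=\sum_{\boldsymbol\alpha\in\Lambda_r}a_{\boldsymbol\alpha}(x)\Psi_{\boldsymbol\alpha}$, where $0\le r\le 2p$. Galerkin projection onto $\operatorname{span}\{\phi_j\}\otimes\mathcal P_p$ gives the matrix
$$
\mathbf K_r=\sum_{\boldsymbol\alpha\in\Lambda_r}\mathbf G_{\boldsymbol\alpha}\otimes\mathbf A_{\boldsymbol\alpha},\qquad
[\mathbf G_{\boldsymbol\alpha}]_{\boldsymbol\gamma\boldsymbol\beta}=\langle\Psi_{\boldsymbol\alpha}\Psi_{\boldsymbol\beta}\Psi_{\boldsymbol\gamma}\rangle,\qquad
[\mathbf A_{\boldsymbol\alpha}]_{jj'}=\int_Da_{\boldsymbol\alpha}\nabla\phi_{j'}\cdot\nabla\phi_j\,dx .
$$
The count in (1) is $\mathcal M(p,r)=\sum_{\boldsymbol\alpha\in\Lambda_r}\operatorname{nnz}(\mathbf G_{\boldsymbol\alpha})$.

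### 3.2. Cost of applying the SG matrix

An algorithm is a straight-line program of real additions, subtractions and multiplications, each counted as one FLOP. Its inputs are a vector $\mathbf u$ and the entries $[\mathbf A_{\boldsymbol\alpha}]_{jj'}$ for overlapping pairs. Constants that depend only on $N,p,r,\varrho$ and the mesh are precomputed, as the entries of $\mathbf G_{\boldsymbol\alpha}$ are in (1).

Let $W_{\rm mv}(p,r)$ be the least cost of an algorithm that returns $\mathbf K_r\mathbf u$ for all $\mathbf u$ and all $a_{\boldsymbol\alpha}\in L^\infty(D)$. If $\Gamma$ is bounded, nothing is gained by requiring correctness only for uniformly elliptic coefficients. Indeed, $1+\tau(a^r-1)$ is uniformly elliptic for small $\tau$, and both the output and the true product are polynomials in $\tau$.

Let $\mathcal C(p,r)$ be the least cost of the *scalar Galerkin product*, which maps the coefficients of $a\in\mathcal P_r$ and $u\in\mathcal P_p$ to $(\langle au\Psi_{\boldsymbol\gamma}\rangle)_{\boldsymbol\gamma\in\Lambda_p}$. Each overlapping pair $(j,j')$ contributes one such product to $\mathbf K_r\mathbf u$. Hence
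$$
W_{\rm mv}(p,r)\le c_0J_h\big(\mathcal C(p,r)+M_p\big).
\tag{3}
$$
Padding with zeros shows that both costs are nondecreasing in $p$ and $r$.

### 3.3. Cost of matrix multiplication

A product of *format* $\mathbf n=(n_1,n_2,n_3)$ multiplies an $n_2\times n_3$ matrix by an $n_3\times n_1$ matrix. For $\mathbf k\in[0,\infty)^3$, let $\omega(\mathbf k)$ be the infimum of all $\tau$ such that the format $(\lceil n^{k_1}\rceil,\lceil n^{k_2}\rceil,\lceil n^{k_3}\rceil)$ costs $\mathcal O(n^\tau)$ FLOPs. This function is symmetric and is the same over $\mathbb R$ and $\mathbb C$. It is at least the sum of any two of its arguments. As usual, $\omega=\omega(1,1,1)$. We use three known results.

**(F1)** (Strassen [18].) There is a nonempty compact set $\Delta\subset[0,1]^3$, on which $x_1+x_2+x_3\ge2$, such that $\omega(\mathbf k)=\max_{\mathbf x\in\Delta}\mathbf x\cdot\mathbf k$. Moreover, $J$ independent products of format $\mathbf n$ have tensor rank at least $J\,R(\mathbf n)$, where
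$$
R(\mathbf n)=\max_{\mathbf x\in\Delta}\mathbf n^{\mathbf x},\qquad \mathbf n^{\mathbf x}=n_1^{x_1}n_2^{x_2}n_3^{x_3}.
$$

**(F2)** ([5, Chapter 14].) If a program with $W$ FLOPs computes a bilinear map, possibly after linear forms are substituted for its inputs, then that map has rank at most $2W$.

**(F3)** ([15]; see also [16].) $\omega\le9/4$.

For $\mathbf x\in\Delta$, the nonnegative numbers $1-x_i$ have sum at least $3/4$ by (F3). Therefore
$$
R(\mathbf n)\le\frac{n_1n_2n_3}{(\min_in_i)^{3/4}},\qquad \omega(\mathbf k)\le k_1+k_2+k_3-\tfrac34\min_ik_i .
\tag{4}
$$

**Lemma 3.1.** *For each $\delta>0$, every product of format $\mathbf n$ costs at most $C_\delta(n_1n_2n_3)^\delta R(\mathbf n)$ FLOPs. Each of its three matrices has at most $R(\mathbf n)$ entries.*

*Proof.* We may assume $n=n_1n_2n_3>1$. Put $k_i=\log_nn_i\in[0,1]$, so that $R(\mathbf n)=n^{\omega(\mathbf k)}$. The second claim follows because $\omega(\mathbf k)$ is at least the sum of any two of the $k_i$.

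Round each $k_i$ up to a multiple of $1/\lceil6/\delta\rceil$. This raises $\omega(\mathbf k)$ by at most $\delta/2$. There are finitely many rounded triples $\mathbf k'$, and each has algorithms of cost $\mathcal O(n^{\omega(\mathbf k')+\delta/2})$. Padding the matrices with zeros proves the first claim. ∎

## 4. Cost bounds for the SGFEM

In §4.1 we bound the cost of one product from above and below. In §4.2 we insert the upper bounds into the cost of an iterative solve.

### 4.1. Complexity of matrix-vector products

Define
$$
\mathcal T=\{\mathbf k\in\mathbb N_0^3:\ k_2+k_3\le r,\ \ k_1+k_3\le p,\ \ k_1+k_2\le p\},\qquad
\Omega=\Omega(p,r)=\max_{\mathbf k\in\mathcal T}\omega(\mathbf k).
$$
The set $\mathcal T$ contains $(p,0,0)$. Its elements satisfy $k_i\le p$ and $k_1+k_2+k_3\le p+\lfloor r/2\rfloor$. Thus $p\le\Omega\le2p$. Our main result is the following.

**Theorem 4.1.** *Assume* (H1) *and* (H2)*, and let $N,p\ge1$ and $0\le r\le2p$. Then*
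$$
\Omega\le\omega\big(p-\tfrac r2,\tfrac r2,\tfrac r2\big),\quad\text{with equality if } r \text{ is even},
\tag{5}
$$
*and the following bounds hold.*

*(a) For every $\delta>0$,*
$$
W_{\rm mv}(p,r)\le C_\delta\,c_0J_h\,(64e^4)^p\,M_p^{\Omega/p+\delta}.
$$

*(b) If $N\ge3p$, then*
$$
W_{\rm mv}(p,r)\ge\frac{J_h}{2c_0}\,(6e)^{-2p}\,M_p^{\Omega/p}.
$$

*(c) If $r\le p$, then*
$$
W_{\rm mv}(p,r)\le C\,c_0J_h\,M_{\lceil p/2\rceil}^{7/3}.
$$

Only part (c) uses (F3). The proof needs three lemmas.

**Lemma 4.2.** *If $\mathbf x\in[0,1]^3$, $x_1+x_2+x_3\ge2$ and $\mathbf k\in\mathcal T$, then $\mathbf x\cdot\mathbf k\le\mathbf x\cdot(p-\frac r2,\frac r2,\frac r2)$.*

*Proof.* The numbers $\xi_i=\frac12(x_1+x_2+x_3)-x_i$ are nonnegative, and
$$
\mathbf x\cdot\mathbf k=\xi_1(k_2+k_3)+\xi_2(k_1+k_3)+\xi_3(k_1+k_2).
$$
All three constraints defining $\mathcal T$ are equalities at $(p-\frac r2,\frac r2,\frac r2)$. ∎

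A *core* is a triple $\kappa=(\mathbf s_0,\mathbf t_0,\mathbf m_0)$ of multi-indices that have the same, possibly empty, support $H$. We write
$$
\eta(\kappa)=\#H,\qquad \boldsymbol\ell(\kappa)=(|\mathbf s_0|,|\mathbf t_0|,|\mathbf m_0|).
$$
For $\mathbf j\in\mathbb N_0^3$, let $n_i$ be the number of multi-indices of degree exactly $j_i$ that vanish on $H$, and put $\mathbf n(\kappa,\mathbf j)=(n_1,n_2,n_3)$. The generating function of these multi-indices gives
$$
n_i\le\theta^{-j_i}(1-\theta)^{-(N-\eta(\kappa))}\qquad(0<\theta<1).
\tag{6}
$$
We call $(\kappa,\mathbf j)$ *admissible* if $\boldsymbol\ell(\kappa)+\mathbf j\in\mathcal T$ and $n_1n_2n_3\ne0$.

**Lemma 4.3 (Reduction to matrix products).** *For every $\delta>0$,*
$$
\mathcal C(p,r)\le C_\delta M_p^\delta\sum_{(\kappa,\mathbf j)\ \mathrm{admissible}}R\big(\mathbf n(\kappa,\mathbf j)\big).
\tag{7}
$$

*Proof.* By orthogonality and (H1), $\langle\psi_{i,\alpha}\psi_{i,\beta}\psi_{i,\gamma}\rangle$ vanishes unless $\alpha,\beta,\gamma$ satisfy the triangle inequalities and have an even sum. Such triples are exactly those of the form $(t+m,\,m+s,\,s+t)$ with $s,t,m\in\mathbb N_0$, and this representation is unique. Set
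$$
c_i(s,t,m)=\langle\psi_{i,t+m}\,\psi_{i,m+s}\,\psi_{i,s+t}\rangle,\qquad b_i(s,t)=\frac{\lambda_{i,s}\lambda_{i,t}}{\lambda_{i,s+t}},
$$
and define the remainder $d_i$ by
$$
c_i(s,t,m)=b_i(t,m)\,b_i(m,s)\,b_i(s,t)+d_i(s,t,m).
\tag{8}
$$

We claim that $d_i(s,t,m)=0$ unless $s,t,m$ are all positive. By symmetry it suffices to consider $m=0$. The polynomial $\psi_{i,s}\psi_{i,t}$ equals $b_i(s,t)\psi_{i,s+t}$ plus terms of lower degree, so $c_i(s,t,0)=b_i(s,t)$. Also $b_i(t,0)=b_i(0,s)=1$. This proves the claim.

Let $a\in\mathcal P_r$ and $u,v\in\mathcal P_p$, with their coefficients extended by zero. Then
$$
\langle auv\rangle=\sum_{\mathbf s,\mathbf t,\mathbf m\in\mathbb N_0^N}a_{\mathbf t+\mathbf m}\,u_{\mathbf m+\mathbf s}\,v_{\mathbf s+\mathbf t}\prod_{i=1}^Nc_i(s_i,t_i,m_i).
$$
Insert (8) and expand the product, letting $H$ be the set of coordinates in which $d_i$ is chosen. By the claim, a term vanishes unless the restrictions of its three multi-indices to $H$ form a core with support $H$. Separating these restrictions from the other coordinates gives
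$$
\langle auv\rangle=\sum_\kappa d(\kappa)\sum_{\mathbf s,\mathbf t,\mathbf m}A^\kappa_{\mathbf t\mathbf m}\,U^\kappa_{\mathbf m\mathbf s}\;b(\mathbf s,\mathbf t)\,v_{\mathbf s_0+\mathbf t_0+\mathbf s+\mathbf t}.
\tag{9}
$$
Here the inner sum runs over multi-indices that vanish on $H$, and
$$
d(\kappa)=\prod_{i\in H}d_i(s_{0,i},t_{0,i},m_{0,i}),\qquad b(\mathbf s,\mathbf t)=\prod_ib_i(s_i,t_i),
$$
$$
A^\kappa_{\mathbf t\mathbf m}=b(\mathbf t,\mathbf m)\,a_{\mathbf t_0+\mathbf m_0+\mathbf t+\mathbf m},\qquad
U^\kappa_{\mathbf m\mathbf s}=b(\mathbf m,\mathbf s)\,u_{\mathbf m_0+\mathbf s_0+\mathbf m+\mathbf s}.
$$

Group the inner sum by $\mathbf j=(|\mathbf s|,|\mathbf t|,|\mathbf m|)$. Only admissible pairs $(\kappa,\mathbf j)$ contribute. Reading off the coefficient of each $v_{\boldsymbol\gamma}$ in (9) shows that the following algorithm computes the scalar Galerkin product. Start from a zero output, and for each admissible pair:

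1. Form the corresponding $n_2\times n_3$ block of $A^\kappa$ and $n_3\times n_1$ block of $U^\kappa$.
2. Multiply the two blocks.
3. Multiply entry $(\mathbf t,\mathbf s)$ of the result by $d(\kappa)b(\mathbf s,\mathbf t)$, and add it to the output with index $\mathbf s_0+\mathbf t_0+\mathbf s+\mathbf t$.

Since $n_1n_2n_3\le M_p^3$, Lemma 3.1 with $\delta/3$ bounds the cost of these steps by $C_\delta M_p^\delta R(\mathbf n)$. ∎

The third lemma is known; see [10, 11, 12]. We include its proof to make the independence of $N$ visible.

**Lemma 4.4.** *Let $n\ge1$, and let $V_1,\dots,V_N$ be fixed matrices indexed by $\{0,\dots,n\}$, with nonzero leading principal minors and $[V_i]_{00}=1$. The principal submatrix of $\bigotimes_iV_i$ on $\Lambda_n$, and its inverse, can be applied in $CnM_n$ FLOPs. Consequently,*
$$
\mathcal C(p,r)\le C(p+r)M_{p+r}.
\tag{10}
$$

*Proof.* Factor $V_i=L_iU_i$, with $L_i$ unit lower triangular and $U_i$ upper triangular. Because $\Lambda_n$ is downward closed, the submatrix is the product of the corresponding submatrices of $\bigotimes L_i$ and $\bigotimes U_i$. For the same reason, each of these is a product of $N$ triangular matrices on $\Lambda_n$, each acting in one coordinate.

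In a factor for coordinate $i$, the row (for $L_i$) or column (for $U_i$) with index $\boldsymbol\nu$ has at most $\nu_i$ nonzero off-diagonal entries. Its diagonal entry is $1$ if $\nu_i=0$. Applying the factor or its inverse thus costs at most $3\sum_{\boldsymbol\nu\in\Lambda_n}\nu_i$ FLOPs. The sum over all $2N$ factors is at most $6nM_n$.

For (10), take $n=p+r$ and $[V_i]_{lj}=\psi_{i,j}(z_l)$, with distinct points $z_0,\dots,z_n$. The submatrix then evaluates an element of $\mathcal P_n$ on the grid $\{(z_{\nu_1},\dots,z_{\nu_N}):\boldsymbol\nu\in\Lambda_n\}$. Evaluate $a$ and $u$, multiply the values, interpolate $au\in\mathcal P_n$, and keep the coefficients in $\Lambda_p$. ∎

*Proof of Theorem 4.1.* Inequality (5) follows from (F1) and Lemma 4.2. For even $r$, the point $(p-\frac r2,\frac r2,\frac r2)$ belongs to $\mathcal T$, which gives equality.

**(a)** Take $\theta=p/(N+p)$. Then $(1-\theta)^{-N}\le e^p$ and $N\theta^2\le p$, while $\theta^{-p}\le M_p$ by (2).

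Let $(\kappa,\mathbf j)$ be admissible and let $\mathbf x\in\Delta$. Every entry of $\boldsymbol\ell=\boldsymbol\ell(\kappa)$ is at least $\eta=\eta(\kappa)$, so $\mathbf x\cdot\boldsymbol\ell\ge2\eta$. Also $\mathbf x\cdot(\boldsymbol\ell+\mathbf j)\le\Omega$. By (6),
$$
R\big(\mathbf n(\kappa,\mathbf j)\big)\le e^{3p}\,\theta^{2\eta-\Omega}.
$$
There are $\binom p\eta$ tuples of $\eta$ positive integers with sum at most $p$. Hence at most $\binom N\eta\binom p\eta^3\le8^p\binom N\eta$ cores with a given $\eta$ occur. There are at most $(p+1)^3\le8^p$ choices of $\mathbf j$. The sum in (7) is therefore at most
$$
64^pe^{3p}\theta^{-\Omega}(1+\theta^2)^N\le(64e^4)^pM_p^{\Omega/p}.
$$
Now use (3) and $\Omega\ge p$.

**(b)** Choose $\mathbf k\in\mathcal T$ with $\omega(\mathbf k)=\Omega$. Choose disjoint sets $I_1,I_2,I_3$, each consisting of $n=\lfloor N/3\rfloor\ge p$ coordinates. Let $S_i$ be the set of zero-one multi-indices of degree $k_i$ supported in $I_i$. Its size is $n_i=\binom n{k_i}\ge(n/p)^{k_i}$.

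For $\mathbf s,\mathbf s'\in S_1$, $\mathbf t,\mathbf t'\in S_2$ and $\mathbf m,\mathbf m'\in S_3$, independence gives
$$
\langle\Psi_{\mathbf t+\mathbf m}\Psi_{\mathbf m'+\mathbf s}\Psi_{\mathbf s'+\mathbf t'}\rangle
=\delta_{\mathbf s\mathbf s'}\delta_{\mathbf t\mathbf t'}\delta_{\mathbf m\mathbf m'}.
\tag{11}
$$
Restrict the coefficients of $a$ to $S_2+S_3$, those of $u$ to $S_3+S_1$, and the output to $S_1+S_2$. By (11), the scalar Galerkin product becomes a general matrix product of format $(n_1,n_2,n_3)$.

By (H2), a greedy choice yields a set $\mathcal J$ of at least $J_h/c_0$ basis functions, no two of which overlap. With free variables $a_{j,\boldsymbol\alpha}$, take
$$
a_{\boldsymbol\alpha}=\sum_{j\in\mathcal J}a_{j,\boldsymbol\alpha}\,\|\nabla\phi_j\|_{L^2(D)}^{-2}\,\mathbf 1_{\operatorname{supp}\phi_j}.
$$
All entries of $\mathbf A_{\boldsymbol\alpha}$ are linear in these variables, and $[\mathbf A_{\boldsymbol\alpha}]_{jj'}=a_{j,\boldsymbol\alpha}\delta_{jj'}$ for $j,j'\in\mathcal J$. If $\mathbf u$ vanishes outside $\mathcal J$, then $\mathbf K_r\mathbf u$ contains $\#\mathcal J$ independent matrix products of the above format. By (F1) and (F2),
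$$
2W_{\rm mv}(p,r)\ge\frac{J_h}{c_0}\max_{\mathbf x\in\Delta}(n/p)^{\mathbf x\cdot\mathbf k}=\frac{J_h}{c_0}(n/p)^\Omega .
$$
Finally, $N+p\le6n$, so (2) gives $n/p\ge M_p^{1/p}/(6e)$. Since $\Omega\le2p$, part (b) follows.

**(c)** Let $k=\lceil p/2\rceil$. By monotonicity, (2) and (3), it suffices to prove $\mathcal C(2k,2k)\le CM_k^{7/3}$. We therefore assume $p=r=2k$. Put
$$
z=\frac kN,\qquad\theta=\frac z{1+z},\qquad g(z)=(1+z)\log(1+z)-z\log z,
$$
$$
E=\theta^{-k}(1-\theta)^{-N}=e^{Ng(z)}.
$$
The entropy bounds for binomial coefficients [13, Chapter 10, Lemma 7] give $M_k\le E\le\sqrt{8\min\{k,N\}}\,M_k$. Since $M_k\ge2^{\min\{k,N\}}$, we have
$$
E\le C_\delta M_k^{1+\delta}.
\tag{12}
$$

*Case 1: $z\le3/17$.* By (4), $R(\mathbf n)\le\sum_{\mathbf x}\mathbf n^{\mathbf x}$, where $\mathbf x$ runs over the three permutations of $(1,1,\frac14)$. For each of these and each admissible pair, Lemma 4.2 gives $\mathbf x\cdot(\boldsymbol\ell+\mathbf j)\le9k/4$. Hence (6) yields
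$$
\mathbf n(\kappa,\mathbf j)^{\mathbf x}\le E^{9/4}\,\theta^{\mathbf x\cdot\boldsymbol\ell(\kappa)}(1-\theta)^{9\eta(\kappa)/4}.
$$
In each coordinate, a core has either three zero entries or three positive entries. Summing over all cores therefore gives
$$
\sum_\kappa\theta^{\mathbf x\cdot\boldsymbol\ell(\kappa)}(1-\theta)^{9\eta(\kappa)/4}=(1+L(\theta))^N,\qquad
L(\theta)=(1-\theta)^{9/4}\Big(\frac\theta{1-\theta}\Big)^2\frac{\theta^{1/4}}{1-\theta^{1/4}} .
$$
Inserting this into (7), we obtain
$$
\mathcal C(p,p)\le C_\delta M_p^\delta(p+1)^3E^{9/4}(1+L(\theta))^N .
\tag{13}
$$
Lemma A.1 in the Appendix shows that $L(\theta)\le0.075\,g(z)$, so the last factor is at most $E^{0.075}$. Since $k\le N$, we also have $(p+1)^3\le C_\delta M_k^\delta$. With (2) and (12), this gives $\mathcal C(p,p)\le C_\delta M_k^{2.325+6\delta}$.

*Case 2: $z>3/17$.* By (10), $\mathcal C(p,p)\le CkM_{4k}$. Let $N_0=\lceil1/\delta\rceil$. If $N<N_0$, then $k\le M_k$ and $M_{4k}\le4^NM_k$ give $\mathcal C(p,p)\le C_\delta M_k^2$.

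If $N\ge N_0$, then $M_k\ge k^{N_0}/N_0!$, so $k\le C_\delta M_k^\delta$. Lemma A.1 gives $M_{4k}\le e^{Ng(4z)}\le E^{2.33}$. By (12), $\mathcal C(p,p)\le C_\delta M_k^{2.33+4\delta}$.

For $\delta=10^{-4}$, all exponents in both cases are below $7/3$. ∎

Parts (a) and (b) determine the exponent when the dimension is large compared with the degree.

**Corollary 4.5.** *Fix $c_0$. Along any sequence with $p\ge1$, $r\le2p$ and $p/N\to0$,*
$$
W_{\rm mv}(p,r)=J_hM_p^{\Omega/p+o(1)} .
$$
*Along such a sequence:*

1. *If $r\le p$, then $\Omega/p\le1+r/(8p)\le9/8$.*
2. *If $r=p$ is even, then $\Omega/p=\omega/2$.*
3. *If $r\ge4p/3$, then $W_{\rm mv}(p,r)=J_hM_r^{1+o(1)}$.*

*Proof.* By (2), $C^p=M_p^{o(1)}$, which proves the first statement. Items 1 and 2 follow from (4) and (5).

For item 3 we use the result of [2] that $\omega(c,1,1)=2$ for $0\le c\le\frac12$. Since $p-r/2\le r/4$, inequality (5) gives $\Omega\le r$. The point $(0,\lceil r/2\rceil,\lfloor r/2\rfloor)\in\mathcal T$ gives $\Omega\ge r$. Finally, $M_p^{r/p}=M_r^{1+o(1)}$ by (2). ∎

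Taking $p=r=2$ and $N\to\infty$ in part (b) shows that the exponent $7/3$ in part (c) cannot be replaced by any number below $\omega$. For two classical densities the gap closes.

**Corollary 4.6.** *Suppose that every $\varrho_i$ is a centered Gaussian or semicircle density. Then, for all $N$, all $r\le p$ and all $\delta>0$,*
$$
W_{\rm mv}(p,r)\le C_\delta\,c_0J_hM_{\lceil p/2\rceil}^{\omega+\delta}.
$$

*Proof.* The linearization formula for Hermite polynomials reads
$$
c_i(s,t,m)=\frac{\sqrt{(s+t)!\,(t+m)!\,(m+s)!}}{s!\,t!\,m!},
$$
and in this case $b_i(s,t)=\binom{s+t}s^{1/2}$. For Chebyshev polynomials of the second kind, $c_i=b_i=1$. In both cases $d_i=0$, so only the empty core is needed in (7).

Use the notation of part (c). By (6) and Lemma 4.2, $R(\mathbf n)\le E^\omega$ for each of the at most $(p+1)^3$ remaining terms. This proves the claim for $z\le\frac12$, as in Case 1. For $z>\frac12$, Lemma A.1 allows the exponent $2\le\omega$ in place of $2.33$ in Case 2. ∎

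**Remark 4.7 (Anisotropic index sets).** Replace $|\boldsymbol\nu|$ by $\sum_iw_i\nu_i$, with positive integers $w_i$. Lemmas 4.2 and 4.3 are unchanged, and the generating functions in (6) and (13) now have $\theta^{w_i}$ in coordinate $i$. For $r\le p$ and any $\theta\in(0,1)$, the derivation of (13) gives
$$
\mathcal C(p,r)\le C_\delta(\#\Lambda_p)^\delta(p+1)^3\,\theta^{-9p/8}\prod_i\frac{1+L(\theta^{w_i})}{(1-\theta^{w_i})^{9/4}} .
$$
If $\sum_i\theta^{w_i}\le B$, then $\#\Lambda_p=\mathcal O(\theta^{-p})$ and the product costs $\mathcal O(J_h\theta^{-(9/8+\delta)p})$ FLOPs. The constants depend on $\theta,B,\delta,c_0$, but not on $N$ or $p$.

**Remark 4.8 (Structured coefficients).** The lower bound concerns algorithms that accept arbitrary coefficients, and special coefficients can be cheaper. Let $\Gamma$ be bounded and $a=a_0(x)+\exp(\zeta_0(x)+\sum_i\zeta_i(x)y_i)$, as in [6, §6.3]. At a fixed $x$, the Galerkin matrix of the exponential term is a principal submatrix of a Kronecker product of positive definite matrices. Lemma 4.4 applies after scaling. With a local spatial quadrature rule of $\mathcal O(J_h)$ points and stored factors, the untruncated SG matrix is then applied in $\mathcal O(J_hpM_p)$ FLOPs.

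### 4.2. $\varepsilon$-complexity of the SGFEM

The products above are exact, so they leave the iterates of the preconditioned conjugate gradient (PCG) method unchanged. As in [6], we do not charge for assembling the matrices $\mathbf A_{\boldsymbol\alpha}$.

**Theorem 4.9.** *Assume* (H1) *and* (H2)*, and let $p\ge1$ and $r\le2p$. Suppose that $\mathbf K_r$ is positive definite, that the preconditioner costs at most $c_1J_hM_p$ FLOPs per application, and that $N_{\rm it}\ge1$ PCG steps give total error at most $\varepsilon$. Put $q=\max\{p,r\}$. Then, for every $\delta>0$, this accuracy is reached in at most*
$$
C(c_0,c_1,\delta)\,J_hN_{\rm it}\,\min\Big\{(64e^4)^pM_p^{\Omega/p+\delta},\ \ M_{\lceil q/2\rceil}^{7/3},\ \ (p+r)M_{p+r}\Big\}
\tag{14}
$$
*arithmetic operations.*

*Proof.* A PCG step consists of one product with $\mathbf K_r$, one application of the preconditioner, and $\mathcal O(J_hM_p)$ further operations. Bound the product by Theorem 4.1(a), by Theorem 4.1(c) with both degrees raised to $q$, or by (3) and (10). Each term in the minimum is at least $M_p$, so the other operations are absorbed. ∎

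Under its assumptions of uniform ellipticity, holomorphy and $H^{s+1}$ regularity, [6, Lemma 4.8] supplies such parameters, with
$$
J_h=\mathcal O(\varepsilon^{-d/s}),\qquad p,r=\mathcal O(\log\varepsilon^{-1}),\qquad N_{\rm it}=\mathcal O\big(\sqrt{\tilde\kappa}\,\log\varepsilon^{-1}\big).
$$
Here $\tilde\kappa$ is the condition number after preconditioning. The stochastic factor in [6, Theorem 4.10] is an upper estimate of $M_pM_rM_{\lceil r/2\rceil}$, and (14) replaces it by the minimum above.

For fixed $N$, the classical third term already reduces this factor from $(\log\varepsilon^{-1})^{3N}$ to $(\log\varepsilon^{-1})^{N+1}$. The new gain is in the dependence on the dimension. At fixed degrees $r\le p$, the factor is at most $N^{p+r/8+o(1)}$.

## 5. Comparison with sparse and cubature-based products

A sharper count of nonzeros cannot give Theorem 4.1. Put $b=\lfloor r/2\rfloor$ and let $N\ge3p$. Identity (11) with $\mathbf k=(p-b,b,b)$ exhibits $n_1n_2n_3$ nonzero triple products. Conversely, every nonzero triple product comes from some $(\mathbf s,\mathbf t,\mathbf m)$ with degrees in $\mathcal T$, and (6) bounds their number. The estimates used in parts (a) and (b) then give
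$$
(6e)^{-2p}M_p^{1+b/p}\le\mathcal M(p,r)\le(8e^3)^pM_p^{1+b/p}.
$$

For Legendre polynomials, all $c_i(s,t,m)$ are positive by Adams' formula [1]. Hence $\mathcal M(2k,2k)\ge M_k^3$ in every dimension. For even $r=p$, Theorem 4.1(c) therefore computes the Legendre product in $\mathcal O(J_h\,\mathcal M(p,p)^{7/9})$ FLOPs, uniformly in $N$ and $p$.

Cubature meets a similar barrier. A formula that integrates $auv$ for all $a\in\mathcal P_r$ and $u,v\in\mathcal P_p$ is exact on $\mathcal P_{2p+r}$. It therefore writes the Gram matrix of $\mathcal P_{p+b}$ as a sum with one matrix of rank at most one per node. By this classical argument it has at least $M_{p+b}$ nodes, even if negative weights are allowed.

The table lists the exponent of $M_p$ in the cost per spatial unknown, for $p/N\to0$, even $r$ and $\rho=r/p$.

| Method | Exponent | Value at $r=p$ |
|---|---|---|
| Bound (1) | $1+\rho$ | $2$ |
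| Evaluation and interpolation | $1+\rho$ | $2$ |
| Sparse product, with the exact count | $1+\rho/2$ | $3/2$ |
| Any cubature formula of degree $2p+r$ | at least $1+\rho/2$ | at least $3/2$ |
| Theorem 4.1 (optimal) | $\omega(1-\rho/2,\rho/2,\rho/2)$ | $\omega/2\le9/8$ |

By (4), the last exponent is below $1+\rho/2$ by at least $\frac38\min\{\rho,2-\rho\}$. The improvement is thus strict for every $0<\rho<2$, and strictness needs only $\omega<3$.

## 6. Conclusions

For general non-affine coefficients and even product densities, the number of nonzero blocks overstates the arithmetic cost of applying the SG matrix. When $p/N\to0$, the true exponent is that of a rectangular matrix product. For even $r=p$ it equals $\omega/2$, so an exact product of almost linear cost exists in this regime if and only if $\omega=2$.

At the other extreme, where $N\to\infty$ and $p/N\to\infty$, the classical bound (10) is $M_p^{1+o(1)}$. When $p$ is proportional to $N$, the optimal exponent remains open. Over all $N$ and all $r\le p$, the best exponent of $M_{\lceil p/2\rceil}$ lies between $\omega$ and $7/3$, and it equals $\omega$ for Gaussian and semicircle densities.

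## Appendix

**Lemma A.1.** *Let $g$ and $L$ be as in the proof of Theorem 4.1(c).*

1. *If $0<z\le3/17$ and $\theta=z/(1+z)$, then $L(\theta)\le0.075\,g(z)$.*
2. *If $z\ge3/17$, then $g(4z)\le2.33\,g(z)$. If $z\ge1/2$, then $g(4z)\le2g(z)$.*

*Proof.* We have $g(0+)=0$ and $g'(z)=\log(1+1/z)$, so $g$ is increasing and concave. Direct evaluation gives
$$
g(\tfrac3{17})=\tfrac{20}{17}\log\tfrac{20}{17}+\tfrac3{17}\log\tfrac{17}3>0.4972,\qquad
g(\tfrac{12}{17})=\tfrac{29}{17}\log\tfrac{29}{17}+\tfrac{12}{17}\log\tfrac{17}{12}<1.1571 .
$$

*Item 1.* Concavity gives $g(z)\ge\frac{17}3g(\frac3{17})\,z\ge2.8z$. Moreover $\theta\le3/20$, and
$$
\frac{L(\theta)}z=\frac{(\theta(1-\theta))^{5/4}}{1-\theta^{1/4}} .
$$
The right side is increasing on $(0,\frac12)$. At $\theta=3/20$ it is less than $0.0763/0.377<0.21$. Hence $L(\theta)\le0.21z\le0.075\,g(z)$.

*Item 2.* For $z\ge1/8$ we have $(1+\frac1{4z})^2\le1+\frac1z$, that is, $4g'(4z)\le2g'(z)$. So for every $c\ge2$, the function $cg(z)-g(4z)$ is nondecreasing on $[\frac18,\infty)$.

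For $c=2.33$ it is positive at $z=3/17$, because $2.33\cdot0.4972>1.1571$. For $c=2$ it vanishes at $z=\frac12$, because $g(2)=2g(\frac12)=3\log3-2\log2$. ∎
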